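# Lower Bounds for Stagewise Formulations of Convex Restriction in Robust Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex restriction certifies robust control actions for a nonlinear system through a tube constraint that couples all pairs of time steps. We ask whether a convex program that passes only $d$ variables from each stage to the next can replace this constraint, if the bounds on the nonlinear residual may be inflated by a constant factor $\kappa>1$. We fix the number of states $n$, assume invertible one-step Jacobians, and take the worst case over systems. Then $d$ can be bounded independently of the horizon $N$ if and only if $n\le2$. For $n\ge5$, the required $d$ lies between $\Omega(N^{1-3/(n-1)})$ and $O(N^{1-1/(n-1)}\log^3N)$. A polynomial lower bound also holds for a fixed time-invariant system with ten states. The lower bounds allow arbitrary convex stage constraints, chosen with knowledge of the whole nominal trajectory. They extend to stagewise convex approximations of the robust feasible controls under uncertain input gains.

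## I. Introduction

Model predictive control (MPC) owes much of its speed to its stagewise structure. When stages have bounded size and only neighboring stages share variables, an interior-point iteration takes time linear in the horizon [1]. Tube methods keep this structure by describing each cross section with a fixed number of parameters. Examples are homothetic and configuration-constrained tubes [2], [3] and recent convex schemes for nonlinear systems [4], [5].

Lee, Turitsyn, and Slotine [6] certify a tube over the entire horizon with one fixed-point argument. Their convex restriction never re-encloses an intermediate reachable set of the linearized system. For sparse nonlinearities it has $O(nN)$ variables and constraints, but its constraint matrix has on the order of $n^2N^2$ nonzero entries. System level synthesis, which also optimizes feedback, has a similar coupling, and the tailored solver of [7] takes time quadratic in $N$ per iteration.

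There is a reason to hope that this coupling can be removed. For fixed disturbance bounds, the reachable set of a linear system is a zonotope. In fixed dimension, a zonotope can be approximated within a factor $1+\varepsilon$ by a number of generators independent of $N$ [8], and nearly tight memory bounds for this task are known [9]. In convex restriction, however, the bounds are decision variables, so the compressed description must be jointly convex in them. We are not aware of an earlier lower bound that covers all such descriptions.

We call the number of variables shared by neighboring stages the *width*. Assuming invertible one-step Jacobians, we prove the following for both Euler schemes of [6].

1. For $n\le2$, a factor $1+\varepsilon$ is achieved with a width depending only on $\varepsilon$. For $n\ge3$, no bounded width achieves any constant factor on all systems.
2. For fixed $n\ge5$ and any fixed factor $\kappa>1$, the worst-case width is $N^{1-\Theta(1/n)}$. Carrying the entire past forward, which takes width $O(N)$, is therefore nearly optimal for large $n$.
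3. The lower bounds transfer to the exact robust feasible set of a system with uncertain input gains, so they do not depend on the fixed-point argument.

These are bounds on formulations, not on the running time of arbitrary algorithms. For $n=3,4$ we prove that the width is unbounded but give no rate.

The proofs draw on several known ideas. The reduction to a matrix rank is in the spirit of Yannakakis [10]. The constructions use Kahane's quasi-helices [11] and paths of low crossing number [12], read as matrix factorizations as in [13]. The polynomial lower bounds combine the trace-norm method [14] with the regularity of averages over level sets, as used for Schur multipliers in [15]. The case $n=3$ needs a different argument, which uses Young measures in the manner of compensated compactness [16].

Section II defines width and relates it to rank. Section III gives the constructions and Section IV the lower bounds. Section V treats the ground vehicle of [6], and Section VI concludes. Longer proofs are in the Appendix.

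## II. Problem Statement and Preliminaries

Inequalities and absolute values of matrices are entrywise. Throughout, $N\ge2$, and $c_n,C_n$ denote positive constants that depend only on $n$ and may change between occurrences.

### A. The Tube Constraint of Convex Restriction

Let $A_1,\dots,A_N\in\mathbb R^{n\times n}$ be the one-step Jacobians along a nominal trajectory of $\dot x=f(x,u,w)$. With step size $h$, they equal $I+h\,\partial f/\partial x$ for the explicit scheme and $(I-h\,\partial f/\partial x)^{-1}$ for the implicit scheme.

**Assumption 1.** Every $A_t$ is invertible.

This holds for small $h$. Put $G_0=I$ and $G_t=A_tG_{t-1}$. The sensitivity matrix $K$ of [6, Lemmas 6 and 7] is block lower triangular. For $0\le s\le t\le N$, its blocks are

$$K_{ts}=G_tH_s,\qquad H_s=\begin{cases}G_s^{-1}&\text{(explicit)},\\ G_{\max(s-1,0)}^{-1}&\text{(implicit)}.\end{cases}\tag{1}$$

Write the upper and lower bounds on the nonlinear residual as $\bar g\pm\rho$. The self-mapping condition [6, Theorem 3] for the tube $[\mathbf x^\ell,\mathbf x^u]$ then asks for a vector $r$ with

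$$K\bar g+r+\xi^u\le\mathbf x^u,\qquad K\bar g-r+\xi^\ell\ge\mathbf x^\ell,$$

$$\rho\ge0,\qquad r\ge|K|\rho.\tag{2}$$

Here $\xi^u,\xi^\ell$ are precomputed disturbance terms. The vector $K\bar g$ obeys a recursion with $n$ states. When envelopes are chosen step by step, the remaining constraints of [6] involve only neighboring stages. All long-range coupling is thus contained in (2).

### B. Stagewise Convex Formulations

**Definition 1.** A set $\mathcal S$ of sequences $(v_0,\dots,v_N)$ has *width* at most $d$ if there are convex sets $\mathcal C_0,\dots,\mathcal C_N$ such that

$$\mathcal S=\{v\mid\exists\,z_{-1},\dots,z_N\in\mathbb R^d:\ (z_{t-1},v_t,z_t)\in\mathcal C_t\ \text{ for all }t\}.$$

The sets $\mathcal C_t$ may have any number of constraints and local auxiliary variables, and they may depend on all problem data. The variables $z_t$ need not describe a set of states.

**Definition 2.** For $\kappa\ge1$, let $\mathcal T(\kappa)=\{(\rho,r)\mid\rho\ge0,\ r\ge\kappa|K|\rho\}$, with stage variables $v_t=(\rho_t,r_t)$. We write $d_\kappa(K)$ for the least width of a set $\mathcal S$ with

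$$\mathcal T(\kappa)\subseteq\mathcal S\subseteq\mathcal T(1).$$

The right inclusion makes $\mathcal S$ a safe substitute for (2). The left inclusion says that it is no more conservative than multiplying the residual half-widths by $\kappa$. Storing the whole past gives $d_\kappa(K)\le n(N+1)$.

### C. Width and Rank

For a real matrix $B$, define

$$\operatorname{rk}_\kappa(B)=\min\{\operatorname{rank}M\mid |B|\le M\le\kappa|B|\}.$$

This number does not increase on passing to a submatrix. It is unchanged when rows or columns are multiplied by nonzero scalars.

**Lemma 1.** Under Assumption 1, the following hold for either scheme.

(a) Let $\bar K=[G_tH_s]_{0\le t,s\le N}$, which has rank $n$. Then $d_\kappa(K)\le\operatorname{rk}_\kappa(\bar K)$, and linear stage constraints suffice.

(b) Fix a time $\tau$ and coordinates $i,j$. Let $B_{ts}=e_i^TG_tG_s^{-1}e_j$ for $s<\tau<t$. Then $\operatorname{rk}_\kappa(B)\le d_\kappa(K)+1$.

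Appendix A contains the proof. Part (b) comes from joining the past of one feasible solution to the future of another.

## III. Stagewise Tubes of Small Width

**Theorem 1.** Suppose that Assumption 1 holds, and let $0<\varepsilon\le1$.

(a) If $n\le2$, then $d_{1+\varepsilon}(K)$ is bounded by a function of $\varepsilon$ alone.

(b) If $n\ge3$, then $d_{1+\varepsilon}(K)\le C_n\,\varepsilon^{-2}N^{1-1/(n-1)}\log^3N$.

Both bounds are achieved with linear stage constraints.

The proof is in Appendix B. For $n=2$, the entries of $|\bar K|$ are, up to scaling, distances between points on a line. Such distances are nearly squared Euclidean distances in bounded dimension, and matrices of squared distances have low rank. For $n=3$, the entries become distances between points and lines in the plane, and this case behaves differently.

## IV. Lower Bounds on the Width

### A. A System That Lists Points and Hyperplanes

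Let $n\ge3$ and $q=n-2$. Consider points and hyperplanes

$$p=(x,y)\in\mathcal Q=[0,1]^q\times[-1,q+2],\qquad \ell=(a,b)\in\mathcal L=[0,1]^q\times[0,1].$$

Their vertical offset is $k(p,\ell)=y-b-a^Tx$. Define

$$G(x,a,y)=\begin{bmatrix}1&x^T&y\\0&I_q&a\\0&0&1\end{bmatrix}.$$

Direct multiplication gives

$$e_1^T\,G(x,0,y)\,G(0,a,b)^{-1}e_n=k(p,\ell).\tag{3}$$

**Example 1.** Fix an integer $m\ge1$, and intersect $\mathcal L$ and $\mathcal Q$ with the lattice $m^{-1}\mathbb Z^{q+1}$. First let $G_t=G(0,a,b)$, where $(a,b)$ makes a depth-first tour of the grid in $\mathcal L$. The tour starts at the origin and ends there at time $\tau$. Then let $G_t=G(x,0,y)$, where $(x,y)$ makes such a tour of the grid in $\mathcal Q$.

The two tours take at most $C_nm^{n-1}$ steps. For a given horizon $N$, use the largest $m$ that fits and pad with $A_t=I$. Call the resulting sensitivity matrix $K_{n,N}$.

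Every step has the form $A_t=I+hJ_t=(I-hJ_t)^{-1}$ with $h=1/m$, where $J_t$ is zero or has a single off-diagonal entry $\pm1$. The example therefore arises from bounded Jacobians under either scheme, and all entries of $K_{n,N}$ are bounded by $C_n$.

Let $B^{(m)}$ be the matrix of $k(p,\ell)$ on the two grids. Lemma 1(b) and (3) give

$$d_\kappa(K_{n,N})+1\ge\operatorname{rk}_\kappa(B^{(m)}).\tag{4}$$

### B. Unbounded Width with Three States

**Theorem 2.** For every $n\ge3$ and $\kappa\ge1$, we have $\operatorname{rk}_\kappa(B^{(m)})\to\infty$ as $m\to\infty$. Hence $d_\kappa(K_{n,N})\to\infty$ as $N\to\infty$.

Appendix C gives the proof. A kernel of bounded rank that vanishes whenever a point lies on a line assigns orthogonal subspaces to incident points and lines. We show that maximal subspaces of this kind vary almost linearly under translation. The kernel can then be divided by $k$ on long arithmetic progressions. The quotient approximates the sign of $k$ with bounded rank, which is impossible.

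### C. Polynomial Width

The next lemma says that a function comparable to $|t|$ has Fourier mass at high frequencies. We write $\hat F(\omega)=\int F(t)e^{-2\pi\mathrm i\omega t}dt$.

**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. Let $\Lambda\ge1$, $\delta>0$, and $t_0=4\Lambda\delta$. Let $F$ be continuous and compactly supported, with $\hat F\in L^1$. Suppose that

$$0\le F(t)\le\Lambda(|t|+\delta)\ \text{ for all }t,\qquad F(\pm t_0)\ge t_0-\delta.$$

Then $\int_{|\omega|\ge\Omega}|\hat F|\ge\Lambda\delta/2$, where $\Omega=c_0/(\Lambda^2\delta)$.

The average of a low-rank kernel over the level sets of $k$ has little mass at high frequencies. Comparing the two estimates gives the main quantitative bound.

**Theorem 3.** For $n\ge5$, $\kappa\ge1$, and either scheme,

$$d_\kappa(K_{n,N})+1\ge c_n\,\kappa^{-2(n-2)}\,N^{1-3/(n-1)}.$$

Lemma 2 and Theorem 3 are proved in Appendices D and E. In particular, for $n\ge5$, a formulation of bounded width loses a factor polynomial in $N$ on Example 1.

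**Remark 1.** Theorem 3 relies neither on large tubes nor on exact zeros of $K$. It remains valid if $\mathcal S\subseteq\mathcal T(1)$ is only required to contain the points

$$\sigma\big(e_j,\ \kappa(|K|e_j+m^{-1}\mathbf 1)\big)$$

for all columns $j$ and one $\sigma>0$. The proof of Lemma 1(b) then gives $|B|\le M\le\kappa(|B|+1/m)$, which is all that Appendix E uses.

### D. Time-Invariant Systems

**Theorem 4.** For each even $n\ge10$ there is an orthogonal matrix $A$ such that, with $A_t\equiv A$ and for all $N$ and $\kappa\ge1$,

$$d_\kappa(K)+1\ge c_n\,\kappa^{-(n-4)}\,N^{1-8/n}.$$

The system consists of $n/2$ undamped oscillators; see Appendix F.

### E. Robust Feasible Control Actions

Consider the system with uncertain input gains

$$x_t=A_tx_{t-1}+u_t'+\operatorname{diag}(w_t)u_t,\qquad t=0,\dots,N,$$

where the first term is omitted at $t=0$. The controls are $u_t'\in\mathbb R^n$ and $u_t\ge0$, the uncertainty satisfies $\|w_t\|_\infty\le\gamma$, and safety means $x_t\le\mathbf 1$. With $K$ as in the explicit scheme, the exact robust feasible set is

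$$\mathcal U(\gamma)=\{(u,u')\mid u\ge0,\ Ku'+\gamma|K|u\le\mathbf 1\}.$$

The envelopes $u_t'\pm\gamma u_t$ make the tube of [6] exact for this system.

**Corollary 1.** Let $\gamma>0$. Every set $\mathcal S'$ with $\mathcal U(\kappa\gamma)\subseteq\mathcal S'\subseteq\mathcal U(\gamma)$ has width at least $d_\kappa(K)-n$.

*Proof.* The affine bijection $(u,u')\mapsto(\gamma u,\mathbf 1-Ku')$ maps $\mathcal U(\kappa\gamma)$ onto $\mathcal T(\kappa)$ and $\mathcal U(\gamma)$ onto $\mathcal T(1)$. Appending the nominal state $(Ku')_t$ to $z_t$ describes the image of $\mathcal S'$ with $n$ additional shared variables. ∎

Theorems 2–4 therefore apply to every safe stagewise convex formulation for these systems that accepts all controls with $\kappa$ times the required robustness margin.

## V. Ground Vehicle Example

The vehicle of [6] has nominal dynamics

$$\dot x_1=v\cos\vartheta,\quad\dot x_2=v\sin\vartheta,\quad\dot v=u_1,\quad\dot\vartheta=v\tan u_2,$$

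discretized explicitly with a fixed step $h$. Its speed equation is linear, so the speed components of $\rho$ may be set to zero. They would be needed if, for instance, the acceleration gain were uncertain. This one component decides whether (2) admits bounded width.

**Corollary 2.** (a) Suppose that the speed components of $\rho$ are fixed at zero in Definition 2. Then, for every nominal trajectory, a factor $1+\varepsilon$ is achieved with a width depending only on $\varepsilon$.

(b) Without this restriction, and for every $\kappa\ge1$, the width $d_\kappa(K)$ is unbounded over nominal trajectories that respect the speed and input limits of [6].

*Proof.* (a) For each pair of coordinates outside the speed column, the entry of $K_{ts}$ is identically $0$, identically $1$, or of the form $\pm(\sigma_t-\sigma_s)$. Here $\sigma_t$ is $h\sum_{i<t}v_i\cos\vartheta_i$ or $h\sum_{i<t}v_i\sin\vartheta_i$. Approximate $|\sigma_t-\sigma_s|$ by (5) below, and apply the construction of Lemma 1(a) to each pair of coordinates.

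(b) Keep $\vartheta\equiv0$ and steer only at rest. The coordinates $(x_2,\vartheta,v)$ are unaffected by $x_1$, and their one-step Jacobian is $G(hv,h\tan u_2,0)$ with $q=1$. A straight move of signed length $s$ from rest to rest multiplies their transition matrix by $G(s,0,0)$. Steering at rest multiplies it by $G(0,s,0)$. In both cases every real $s$ is attainable in finitely many admissible steps.

These matrices generate all $G(x,a,y)$. The vehicle can therefore visit the matrices of Example 1 in order, and Lemma 1(b) and Theorem 2 apply. ∎

## VI. Conclusion

With invertible Jacobians, the tube constraint of convex restriction always has a constant-factor stagewise substitute of bounded width when $n\le2$, and in general it has none when $n\ge3$. For large fixed $n$, stagewise convex formulations save only a factor $N^{\Theta(1/n)}$ in the worst case over storing the entire past.

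Two questions remain open. One is the growth rate of the width for $n=3,4$. The other is the exact exponent for $n\ge5$, which lies between $1-3/(n-1)$ and $1-1/(n-1)$.

## Appendix

### A. Proof of Lemma 1

(a) Let $|\bar K|\le M\le\kappa|\bar K|$ with $M$ of rank $d$. Factor its blocks as $M_{ts}=U_tV_s$ with inner dimension $d$. The constraints

$$z_{-1}=0,\quad z_t=z_{t-1}+V_t\rho_t,\quad\rho_t\ge0,\quad r_t\ge U_tz_t$$

say that $\rho\ge0$ and $r_t\ge\sum_{s\le t}M_{ts}\rho_s$. They define a set between $\mathcal T(\kappa)$ and $\mathcal T(1)$.

(b) Let $\mathcal S$ be as in Definition 2, of width $d$. In this proof $j$ ranges over the scalar columns of $K$ in stages $0,\dots,\tau$, and $i$ over the scalar rows in later stages. Each point $(e_j,\kappa|K|e_j)$ lies in $\mathcal S$. Fix a sequence $z$ that witnesses this, and let $z^j$ be its value at time $\tau$.

Let $\lambda,\mu$ be probability vectors with $\sum_j\lambda_jz^j=\sum_j\mu_jz^j$. By convexity, the $\lambda$-average and the $\mu$-average of the witnessed solutions are feasible, and they have the same $z_\tau$. Using the first through stage $\tau$ and the second afterwards gives another point of $\mathcal S$. It has $\rho=\lambda$ and $r_i=\kappa(|K|\mu)_i$. Since $\mathcal S\subseteq\mathcal T(1)$,

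$$\sum_j\lambda_j|K_{ij}|\le\kappa\sum_j\mu_j|K_{ij}|.$$

By Farkas' lemma, the validity of this inequality for all such $\lambda,\mu$ is exactly the condition for an affine function $\varphi_i$ to exist with

$$|K_{ij}|\le\varphi_i(z^j)\le\kappa|K_{ij}|\quad\text{for all }j.$$

The matrix $[\varphi_i(z^j)]$ has rank at most $d+1$. By (1), $B$ is a submatrix of $[K_{ij}]$ in either scheme. ∎

### B. Proof of Theorem 1

By Lemma 1(a), it suffices to bound $\operatorname{rk}_{1+\varepsilon}(\bar K)$. Write $\bar K_{ij}=a_i^Tb_j$ with nonzero $a_i,b_j\in\mathbb R^n$.

(a) The case $n=1$ has rank one. For $n=2$, rotate so that every $a_{i1}$ and $b_{j2}$ is nonzero. Then

$$|\bar K_{ij}|=|a_{i1}|\,|b_{j2}|\,|s_i-t_j|,\qquad s_i=a_{i2}/a_{i1},\quad t_j=-b_{j1}/b_{j2}.$$

Kahane [11] showed that there are $D=D(\varepsilon)$ and $\Gamma:\mathbb R\to\mathbb C^D$ with

$$|s-t|\le\|\Gamma(s)-\Gamma(t)\|^2\le(1+\varepsilon)|s-t|.\tag{5}$$

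The middle expression is a kernel of rank at most $2D+2$, which proves (a).

For completeness, here is a construction of $\Gamma$. For $L\ge1$ and $0\le j<D$, set

$$\Gamma_j(t)=\sqrt{\frac{L}{\pi D}}\sum_{l\in\mathbb Z}\frac{e^{\mathrm i\lambda_{jl}t}-1}{\sqrt{\lambda_{jl}}},\qquad\lambda_{jl}=e^{L(l+j/D)}.$$

Let $\psi(w)=2e^{-w/2}|\sin(e^w/2)|$. Then $\psi(w)\le2e^{-|w|/2}$ and $\int\psi^2=\pi$. With $u=|s-t|>0$, the $l$-th term of $\Gamma_j(s)-\Gamma_j(t)$ has modulus $\sqrt{Lu/(\pi D)}\,\psi(\log(\lambda_{jl}u))$.

Expand $\|\Gamma(s)-\Gamma(t)\|^2/u$. The diagonal terms form a Riemann sum of mesh $L/D$ for $\pi^{-1}\int\psi^2$, which tends to $1$ uniformly in $u$ as $D\to\infty$. For fixed $j$, the arguments of $\psi$ are spaced $L$ apart, so all but one of its values sum to $O(e^{-L/4})$. The cross terms therefore total $O(Le^{-L/4})$. Choose $L$ large, then $D$ large, and rescale.

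(b) Let $P=n(N+1)$. After a rotation and a scaling of columns, every $b_j$ has last coordinate $1$. Perturb $a_i$ to $a_i'$ so that all $a_i'^Tb_j$ are nonzero and no nonzero sign changes. Put $S_{ij}=\operatorname{sign}(a_i'^Tb_j)$, so that $|\bar K_{ij}|=\bar K_{ij}S_{ij}$.

By [12], any $P$ points in $\mathbb R^{n-1}$ can be ordered so that each hyperplane avoiding them separates at most $L=C_nP^{1-1/(n-1)}$ consecutive pairs. In this order, each row of $S$ is a signed sum of the indicators of $O(L\log P)$ disjoint dyadic intervals. Each column lies in $O(\log P)$ dyadic intervals. Hence $S_{ij}=\langle f_i,g_j\rangle$ for vectors indexed by dyadic intervals, with $\|f_i\|\|g_j\|=O(\sqrt L\log P)$.

The Johnson–Lindenstrauss lemma [17] preserves these inner products up to $\eta\|f_i\|\|g_j\|$ in dimension $O(\eta^{-2}\log P)$. It yields a matrix $\tilde S$ of rank $O(\varepsilon^{-2}L\log^3P)$ with $|\tilde S-S|\le\varepsilon/3$. Then $M_{ij}=\bar K_{ij}\tilde S_{ij}/(1-\varepsilon/3)$ satisfies $|\bar K|\le M\le(1+\varepsilon)|\bar K|$ and has rank at most $n\operatorname{rank}\tilde S$. ∎

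### C. Proof of Theorem 2

The matrix for $q=1$ is a submatrix of the others, so let $q=1$. Suppose that $\operatorname{rk}_\kappa(B^{(m)})\le d$ for infinitely many $m$. Matrix norms below are Frobenius norms.

**Step 1: A limiting kernel.** In each approximating matrix, choose a basis of rows of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. The entries thus have the form $\alpha(\ell)^T\theta(p)$ with $\theta(p)\in[-1,1]^d$ and $\alpha(\ell)\in[0,3\kappa]^d$.

Along a subsequence, the graphs of $\theta$ and $\alpha$ converge in the Hausdorff metric to compact sets that project onto $\mathcal Q$ and $\mathcal L$. Select the lexicographically least vector in each fiber. This gives bounded Borel functions with

$$|k(p,\ell)|\le\alpha(\ell)^T\theta(p)\le\kappa|k(p,\ell)|\quad\text{on }\mathcal Q\times\mathcal L.\tag{6}$$

Neither function vanishes, since every point misses some line and every line misses some point.

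**Step 2: Maximal subspaces.** An *incidence* is a pair with $k(p,\ell)=0$. We measure incidences by $dx\,dy\,da=da\,db\,dx$.

A *frame* consists of a Borel set $J$ of incidences in $\mathcal Q\times\mathcal L$, of positive measure, and Borel matrix functions $X(p)$, $Y(\ell)$ with $d$ rows. On $J$, both must have full column rank and satisfy

$$\theta(p)\in\operatorname{range}X(p),\qquad\alpha(\ell)\in\operatorname{range}Y(\ell),\qquad Y(\ell)^TX(p)=0.$$

By (6), $X=\theta$ and $Y=\alpha$ give a frame. The total number of columns in a frame is at most $d$. Fix a frame that maximizes it. Shrinking $J$ to a subset of positive measure preserves maximality.

Shrink $J$ so that a fixed set $R$ of rows always gives a maximal minor of $X$ of largest modulus. Replace $X$ by $XX_R^{-1}$. Then $X_R=I$ and all entries lie in $[-1,1]$. At all other points of $\mathbb R^2$, let $X$ be a constant matrix with these two properties. Treat $Y$ in the same way, with row set $R'$. Maximality implies the following.

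> **(N)** For almost every $p$ and every $v\ne0$ with $v_R=0$, the slopes of the lines with $(p,\ell)\in J$ and $Y(\ell)^Tv=0$ form a null set. The symmetric statement holds for almost every $\ell$.

Indeed, the pairs $(p,v)$ violating (N) form a Borel set. By the Jankov–von Neumann theorem [18, Theorem 18.1], its projection is measurable and admits a measurable selection $v(p)$. We may take the selection Borel after discarding a null set. Since $v_R=0$, the vector $v(p)$ is outside the range of $X(p)$. If the projection had positive measure, appending $v$ to $X$ would give a larger frame.

**Step 3: Weak continuity and connectedness.** We claim the following.

> **(W)** If $f_j\to f$ weak-∗ in $L^\infty(\mathcal Q)$ and $g_j\to g$ weak-∗ in $L^\infty(\mathcal L)$, then $f_j(p)g_j(\ell)\to f(p)g(\ell)$ weak-∗ in $L^\infty(J)$.

Extend the functions by zero. By Fubini's theorem $f_jg\to fg$, so we may assume $g=0$. By density, it suffices to test against products $\varphi(p)\psi(a)$ of bounded, compactly supported functions. It is therefore enough to show that

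$$E_j(x,y)=\int\psi(a)\,g_j(a,y-ax)\,da$$

tends to zero in $L^2([0,1]\times\mathbb R)$. Let a tilde denote the Fourier transform in the last variable. Then

$$\tilde E_j(x,\omega)=\int\psi(a)\,\tilde g_j(a,\omega)\,e^{-2\pi\mathrm i\omega ax}\,da.$$

This is uniformly bounded and tends to zero pointwise. By Plancherel's theorem in $x$, its squared $L^2$ norm over $|\omega|\ge\Omega$ is $O(1/\Omega)$, uniformly in $j$. This proves (W).

Consider the subsets of $J$ that, up to null sets, are determined by $p$ alone and also by $\ell$ alone. They form a $\sigma$-algebra. If it had no atom, repeated halving would give an orthogonal sequence of $\pm1$-valued functions $f_j(p)=g_j(\ell)$ on $J$. Weak-∗ limits along a subsequence would vanish on $J$, while (W) would give $fg=1$ there. So an atom exists. Replace $J$ by it. Now (N) and (W) still hold, and so does the following.

> **(C)** A subset of $J$ determined both by $p$ and by $\ell$, up to null sets, is null or has full measure.

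**Step 4: Compactness.** Let $\mathbb E$ denote the average over $J$, and let $\beta(s)=s/(1+s)$.

*Claim.* Let $\xi_j(p)$ and $\zeta_j(\ell)$ be Borel matrix functions of the sizes of $X$ and $Y$, vanishing in rows $R$ and $R'$ respectively. Suppose that $\mathbb E\,\beta(\|\xi_j\|+\|\zeta_j\|)\le1/2$ and

$$\frac{Y^T\xi_j+\zeta_j^TX}{1+\|\xi_j\|+\|\zeta_j\|}\to0\quad\text{in measure on }J.\tag{7}$$

Then a subsequence of $(\xi_j,\zeta_j)$ converges in measure on $J$ to a finite limit.

To prove this, put $v_j=\xi_j/(1+\|\xi_j\|)$ and $w_j=\zeta_j/(1+\|\zeta_j\|)$. Along a subsequence, they generate Young measures [16]. These are measurable families of probability measures $\mu_p$, $\mu'_\ell$ on the closed unit balls, such that $\varphi(v_j)\to\int\varphi\,d\mu_p$ weak-∗ for every continuous $\varphi$, and likewise for $w_j$. Set

$$\Psi(v,w)=(1-\|w\|)\,Y^Tv+(1-\|v\|)\,w^TX.$$

By (7) and bounded convergence, $\mathbb E\|\Psi(v_j,w_j)\|^2\to0$. The function $\|\Psi\|^2$ is a finite sum of products of a bounded function on $J$, a continuous function of $v$, and a continuous function of $w$. So (W) gives

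$$\mathbb E\iint\|\Psi\|^2\,d\mu_p\,d\mu'_\ell=0.$$

Thus $\Psi$ vanishes on $\operatorname{supp}\mu_p\times\operatorname{supp}\mu'_\ell$ for almost every incidence in $J$.

Call a point or line *finite* if its measure charges the open unit ball. Take $p$ outside the exceptional null sets, and suppose that a positive-measure set of its lines in $J$ is finite. For almost every such line, pick $w\in\operatorname{supp}\mu'_\ell$ with $\|w\|<1$. Then

$$Y(\ell)^Tv=-\frac{1-\|v\|}{1-\|w\|}\,w^TX(p)\quad\text{for all }v\in\operatorname{supp}\mu_p.$$

By (N), no $v$ in the support has norm $1$. Moreover, $Y(\ell)^Tv/(1-\|v\|)$ is the same for all $v$ in the support, so (N) shows that the support is a single point.

Hence, almost everywhere on $J$, if $\ell$ is finite then $\mu_p$ is a point mass in the open ball. The symmetric statement also holds. By (C), either almost all incidences have both members finite, or almost none has a finite member. The second case gives $\mathbb E\,\beta(\|\xi_j\|)=\mathbb E\|v_j\|\to1$, contrary to hypothesis.

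So both Young measures are point masses in the open balls. Then $v_j$ and $w_j$ converge weakly and with convergent norms in $L^2(J)$, hence strongly. The claim follows.

**Step 5: Small second differences.** Let $T_\eta$ shift both $y$ and $b$ by $\eta$, which preserves incidence. Put $\Delta_\eta=T_\eta-1$, and let $\eta\to0$ through powers of two.

We use two consequences of the continuity of translation in measure. First, the part of $J$ that a shift moves out of $J$ has vanishing measure. Second, if $f_j\to f$ in measure on $J$ and $\eta_j\to0$, then $T_{\eta_j}f_j\to f$ in measure on $J$.

Write $Z=(X,Y)$, and norm such pairs by the sum of the two norms. We show, first for $(i,\lambda)=(1,3/4)$ and then for $(i,\lambda)=(2,5/4)$, that

$$\eta^{-\lambda}\Delta_\eta^iZ\ \text{ is bounded in measure on }J.\tag{8}$$

Let $\sigma_\eta$ be the least $\sigma\ge\eta^\lambda$ with $\mathbb E\,\beta(\|\Delta^i_\eta Z\|/\sigma)\le1/2$. Outside a set of vanishing measure, $\Delta_\eta^i(Y^TX)=0$. For $i=1$ and $i=2$ respectively, this reads

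$$Y^T\Delta_\eta X+(\Delta_\eta Y)^TT_\eta X=0,$$

$$Y^T\Delta^2_\eta X+(\Delta^2_\eta Y)^TT_{2\eta}X=-2(\Delta_\eta Y)^T\,T_\eta\Delta_\eta X.$$

Both $T_\eta X$ and $T_{2\eta}X$ tend to $X$ in measure. When $i=2$, the case $i=1$ of (8) makes the right side $O(\eta^{3/2})=o(\sigma_\eta)$ in measure. In both cases, $(\xi,\zeta)=\Delta^i_\eta Z/\sigma_\eta$ satisfies (7).

By Step 4, every sequence $\eta\to0$ has a subsequence along which $\Delta^i_\eta Z/\sigma_\eta$ converges in measure to some finite $W$. In particular, this family is bounded in measure. Since $\Delta^i_{2\eta}=(1+T_\eta)^i\Delta^i_\eta$, we also have $\Delta^i_{2\eta}Z/\sigma_\eta\to2^iW$.

Suppose that $\sigma_\eta>\eta^\lambda$ along the subsequence. Then $\mathbb E\,\beta(\|W\|)=1/2$, and so $\mathbb E\,\beta(2^{i-\lambda}\|W\|)>1/2$. This forces $\sigma_{2\eta}>2^\lambda\sigma_\eta$ eventually. Since the original sequence was arbitrary,

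$$\sigma_\eta/\eta^\lambda\le\max\{1,\ \sigma_{2\eta}/(2\eta)^\lambda\}$$

for all small $\eta$. Hence $\sigma_\eta=O(\eta^\lambda)$, which proves (8). In particular, $\Delta_\eta^2X/\eta\to0$ in measure on $J$.

**Step 6: The contradiction.** Fix an integer $P\ge(2\kappa+2)^d$ and a small $\varepsilon>0$. For small $\eta$, there is an incidence whose shifts $(p_s,\ell_s)$ by $s\eta$, for $0\le s\le2P$, all lie in $J$ and satisfy $\|\Delta^2_\eta X\|\le\varepsilon\eta$. With $D=X(p_1)-X(p_0)$, summation gives

$$X(p_t)-X(p_s)=(t-s)D+O(\varepsilon\eta).$$

Implied constants in this step depend only on $P$, $d$, and $\kappa$. We have $\theta(p_t)=X(p_t)\theta_R(p_t)$ and $\alpha(\ell_s)^TX(p_s)=0$. Therefore

$$\alpha(\ell_s)^T\theta(p_t)=(t-s)\eta\,S_{st}+O(\varepsilon\eta),\qquad S_{st}=\alpha(\ell_s)^TD\,\theta_R(p_t)/\eta.$$

Since $k(p_t,\ell_s)=(t-s)\eta$, inequality (6) with $\varepsilon$ small enough gives

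$$\tfrac12\le\operatorname{sign}(t-s)\,S_{st}\le\kappa+\tfrac12\qquad(s\ne t).$$

Keep the odd rows $s$ and the even columns $t$. The $P+1$ resulting columns lie in a space of dimension at most $d$. They have maximum norm at most $\kappa+1/2$, and any two differ by at least $1$ in a row between them. Comparing the volumes of balls of radii $1/2$ and $\kappa+1$ in that space gives $P+1\le(2\kappa+2)^d$, a contradiction.

The statement about $d_\kappa$ now follows from (4). ∎

### D. Proof of Lemma 2

Fix a real Schwartz function $\phi$ with $0\le\hat\phi\le1$ and $\hat\phi=1$ on $[-1,1]$. Put $C_\phi=\int|\phi''(u)|(1+|u|)\,du$ and $c_0=\min\{1/5,\,1/(8C_\phi)\}$. Let

$$F_0(t)=\int\phi(u)F(t-u/\Omega)\,du.$$

For $|t|\le t_0$ we have $|t|+\delta\le1/\Omega$, and hence

$$|F_0''(t)|\le\Omega^2\int|\phi''(u)|\,\Lambda\big(|t|+\delta+|u|/\Omega\big)\,du\le C_\phi\Lambda\Omega.$$

It follows that

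$$F_0(t_0)+F_0(-t_0)-2F_0(0)\le C_\phi\Lambda\Omega t_0^2\le t_0/2.$$

The same second difference of $F$ is at least $2t_0-2\delta-2\Lambda\delta\ge t_0$. Thus $\|F-F_0\|_\infty\ge t_0/8=\Lambda\delta/2$. By Fourier inversion, $\|F-F_0\|_\infty\le\int_{|\omega|\ge\Omega}|\hat F|$. ∎

### E. Proof of Theorem 3

Let $d=d_\kappa(K_{n,N})$ and $\delta=(2q+3)/m$. We may assume that $N$ is large and $4\kappa\delta\le1$. Otherwise the claimed bound is at most $1$ for a small enough $c_n$.

Take the matrix $M$ of rank at most $d+1$ supplied by (4). Extend it to $\mathcal Q\times\mathcal L$ by rounding coordinates down to the grid, and by zero outside. Rounding changes $k$ by at most $(2q+2)/m$. So on $\mathcal Q\times\mathcal L$,

$$\max\{0,|k|-\delta\}\le M\le\kappa(|k|+\delta).\tag{9}$$

The singular value decomposition gives $M=\sum_i\theta_i(p)\alpha_i(\ell)$, with real step functions satisfying

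$$\sum_i\|\theta_i\|_2\|\alpha_i\|_2\le\sqrt{d+1}\,\|M\|_{L^2}\le C_n\kappa\sqrt{d+1}.\tag{10}$$

Average $M$ over the level sets of $k$:

$$F(t)=\int_{[0,1]^{2q+1}}M\big((x,\,b+a^Tx+t),(a,b)\big)\,dx\,da\,db.$$

This function is compactly supported, and it is continuous because the integral in $b$ is a correlation of bounded, compactly supported functions. By (9), $0\le F(t)\le\kappa(|t|+\delta)$. For $|t|\le1$ the point in the integrand lies in $\mathcal Q$, so $F(t)\ge|t|-\delta$.

With tildes denoting Fourier transforms in $y$ and $b$,

$$\hat F(\omega)=\sum_i\iint\tilde\theta_i(x,\omega)\,\overline{\tilde\alpha_i(a,\omega)}\,e^{2\pi\mathrm i\omega a^Tx}\,dx\,da.$$

The operator with kernel $e^{2\pi\mathrm i\omega a^Tx}$ has norm $|\omega|^{-q/2}$ on $L^2(\mathbb R^q)$. The Cauchy–Schwarz inequality in $\omega$, Plancherel's theorem, and (10) give

$$\int|\omega|^{q/2}|\hat F(\omega)|\,d\omega\le C_n\kappa\sqrt{d+1}.$$

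Since $\hat F$ is also bounded, it is integrable. Lemma 2 with $\Lambda=\kappa$ yields $\kappa\delta/2\le C_n\kappa\sqrt{d+1}\,\Omega^{-q/2}$. Therefore

$$d+1\ge c_n\delta^2\Omega^q\ge c_n\kappa^{-2q}m^{q-2}.$$

Substituting $q=n-2$ and $m\ge c_nN^{1/(n-1)}$ completes the proof. ∎

### F. Proof of Theorem 4

In this proof, $q=n/2\ge5$ and $\mathbb T=\mathbb R/\mathbb Z$. Let $\nu_j=2^{j/(q+1)}$ for $1\le j\le q$. Together with $1$, these numbers form a basis of a real number field, so $\nu$ is badly approximable. By transference, any $P$ consecutive multiples of $\nu$ are $C_nP^{-1/q}$-dense in $\mathbb T^q$ [19, Chapter V].

Let $A$ be the direct sum of the plane rotations by $2\pi\nu_j$. Write it in an orthonormal basis whose first vector is $q^{-1/2}(1,0,\dots,1,0)$. Then

$$q\,e_1^TA^{t-s}e_1=k(t\nu-s\nu),\qquad\text{where now }k(u)=\sum_{j=1}^q\cos2\pi u_j.$$

Let $d=d_\kappa(K)$, and apply Lemma 1(b) at $\tau=\lfloor N/2\rfloor$. Multiply the resulting matrix by $q$ and extend it to $\mathbb T^q\times\mathbb T^q$ using nearest orbit points. This gives a kernel $M(\varphi,\psi)$ that satisfies (9) and (10), with $k=k(\varphi-\psi)$ and $\delta=C_nN^{-1/q}$. As before, we may assume that $\kappa\delta$ is small in terms of $n$.

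Let $\mathcal I=\{u\in\mathbb T\mid1/4\le|\cos2\pi u|\le3/4\}$, and let $\chi$ be the indicator of $\mathcal I^q$. The image of $\chi(u)\,du$ under $k$ has a density $w$. It is the $q$-fold convolution of a bounded density that is positive where $1/4\le|t|\le3/4$ and zero elsewhere. Hence $w$ is continuous. Also $w(0)>0$, because $0$ is a sum of $q$ numbers with moduli in $(1/4,3/4)$.

Consider the image of $M(\varphi,\psi)\chi(\varphi-\psi)\,d\varphi\,d\psi$ under $k(\varphi-\psi)$. Its Fourier transform at $\omega$ is

$$\sum_i\int_{\mathbb T^q}\theta_i\cdot\big((\chi e^{-2\pi\mathrm i\omega k})*\alpha_i\big).$$

The eigenvalues of this convolution are products of $q$ integrals of the form

$$\int_{\mathcal I}e^{-2\pi\mathrm i(\omega\cos2\pi u+lu)}\,du,\qquad l\in\mathbb Z.$$

Van der Corput's lemma [20, Chapter VIII] bounds the integral of $e^{\mathrm i\Phi}$ over an interval by $8\lambda^{-1/2}$ when $|\Phi''|\ge\lambda$ there. The set $\mathcal I$ consists of four intervals on which $|\cos2\pi u|\ge1/4$, so each integral is $O(|\omega|^{-1/2})$. By (10), the Fourier transform is at most $C_n\kappa\sqrt{d+1}\,|\omega|^{-q/2}$ in modulus.

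The transform is therefore integrable, and the image measure has a continuous density $F_1\ge0$. By (9),

$$(|t|-\delta)\,w(t)\le F_1(t)\le\kappa(|t|+\delta)\,w(t).$$

Put $F=2F_1/w(0)$ and $\Lambda=2\kappa\|w\|_\infty/w(0)$. Since $\kappa\delta$ is small, $w(\pm t_0)\ge w(0)/2$, and Lemma 2 applies. It gives $\Lambda\delta/2\le C_n\kappa\sqrt{d+1}\,\Omega^{1-q/2}$. Hence

$$d+1\ge c_n\delta^2\Omega^{q-2}\ge c_n\kappa^{-2(q-2)}N^{1-4/q},$$

which is the claimed bound. ∎
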